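\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\pto}{\overset{P}{\to}}
\newcommand{\dto}{\overset{d}{\to}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\est}{\widehat{\theta}_n}

\title{A Short Proof of the Asymptotics of Minimum Density Power Divergence Estimators for Discretely Observed Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Hore and Ghosh (2022) asserts that the minimum density power divergence estimating equations have a consistent, asymptotically normal root when the data come from an independent increment process or a Markov process. We give one short proof for both classes. The root is found by a single minimization over a ball of random radius, with no fixed point theorem, and the limit theorems needed for dependent data are proved directly. We obtain consistency for both classes, and asymptotic normality for Markov processes, in full. For independent increments, we show that the normality assertion is false as printed, for every value of the tuning parameter. We prove a corrected form under the original assumptions, and the printed form under a matrix condition that holds in all the special cases treated by Hore and Ghosh.

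\textbf{\textit{Keywords --}} Density Power Divergence; Estimating Equations; Independent Increments; Markov Process; Strong Mixing.
\end{abstract}

\section{Introduction}

Observations taken from a stochastic process at fixed times are usually neither independent nor identically distributed, and a few outliers among them can ruin a maximum likelihood fit. A robust alternative is to minimize the density power divergence (DPD) of \citet{BHHJ}. \citet{HG}, henceforth HG, defined the minimum DPD estimator (MDPDE) for independent increment processes (IIPs) and Markov processes (MPs). Their Theorem 3.1 concerns its consistency and asymptotic normality, and our aim is a simple proof of that theorem. We refer throughout to the arXiv version of April 2022, which we have not compared with the later journal version.

Two standard notions will take the place of identical distribution and independence.

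\begin{definition}[Ces\`aro Uniform Integrability]
Real random variables $Z_1,Z_2,\ldots$ are called CUI if
\[
\delta(N):=\sup_n\frac1n\sum_{i=1}^nE\big[|Z_i|\,I(|Z_i|>N)\big]\to0\quad\text{as }N\to\infty.
\]
\end{definition}

\begin{definition}[Mixing Coefficients]
For random elements $Z_1,Z_2,\ldots$, the $k$-th strong mixing coefficient $\gamma_k$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over $j\ge1$, $A\in\sigma(Z_i:i\le j)$ and $B\in\sigma(Z_i:i\ge j+k)$.
\end{definition}

\subsection{Motivation: The Cost of the Existing Proof}

For MPs, HG expand the objective function to third order on a sphere of fixed radius and bound the three terms separately. They remove the dependence on the radius by selecting a nearest root, and then make a second expansion to obtain normality. Their central limit theorem (CLT) is Theorem 27.4 of \citet{Bil}, whose proof uses twelfth moments to bound the fourth moment of a partial sum. For IIPs they refer to the separate treatment of \citet{GB}. We will see that one expansion serves both classes and both conclusions, and that Minkowski's inequality can replace the fourth moment bound.

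\subsection{Literature Survey}

The fixed sphere argument descends from \citet{Cra} through \citet[Section 6.5]{LC}, and it remains in use for divergence estimators \citep{OZ}. Other proofs produce the root from Brouwer's theorem \citep{AS}, the inverse function theorem \citep{Fou} or the contraction principle \citep{YJ,JS}.

The work closest to ours, and the simplest general treatment we know, is \citet{Kuc}. He applies the contraction principle on a ball whose radius is proportional to the length of the first Newton step, and leaves the limit theorems to be supplied in each application. We take the idea of a data-dependent radius from there. Optimization over shrinking deterministic balls is familiar from \citet{FL}, and the boundary inequality that we check is standard; see, e.g., \citet{GN}.

The probabilistic tools are also classical. Laws of large numbers under uniform integrability are due to \citet{And} and \citet{Cha}. Blocking is due to \citet{Ber}, and the covariance bound for bounded mixing variables to \citet{VR} and \citet{Ibr}. Short blocks with a crude third moment bound were used for $m$-dependent variables by \citet{HR}.

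\subsection{Our Contributions}

Our contribution is an economical arrangement of these ideas. The whole proof is Section \ref{sec:proof} and Appendix \ref{app}. The root exists because a continuous function attains its minimum on a ball, so no fixed point theorem or selection among roots is needed. One law of large numbers covers both classes. In the mixing CLT, one computation handles both the blocks and the gaps between them, using three moments instead of twelve. The only limit theorems we quote are those of Slutsky, L\'evy and Lindeberg--Feller.

We depart from the printed conclusion at one point, of necessity. For IIPs with a vector parameter, the assumptions of HG do not imply their normality assertion (Proposition \ref{prop:counter}). Theorem \ref{thm:main} states what they do imply, and gives a condition under which the printed assertion follows.

\section{The Minimum DPD Estimator for the Two Classes of Processes}

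Fix times $0=t_0<t_1<\cdots$, write $X_i=X(t_i)$, and let $\theta\in\Theta\subseteq\mathbb R^p$. For an IIP, put $Y_i=X_i-X_{i-1}$ and let $f_i(\cdot;\theta)$ be the model density of $Y_i$; these $Y_i$ are independent. For an MP, put $Y_i=X_i$ and let $f_i(\cdot;\theta)$ be the model density of $X_i$ given $X_{i-1}$. The corresponding true density $g_i$ need not belong to the model. For a tuning parameter $\alpha>0$, set
\[
V_i(\theta)=\int f_i^{1+\alpha}(y;\theta)\,dy-\Big(1+\frac1\alpha\Big)f_i^\alpha(Y_i;\theta),
\qquad H_n(\theta)=\frac1n\sum_{i=1}^nV_i(\theta).
\]
For $\alpha=0$, take $V_i(\theta)=-\ln f_i(Y_i;\theta)$. The MDPDE minimizes $H_n$, and its estimating equation is $\nabla H_n(\theta)=0$.

\section{Asymptotic Results}

\subsection{A Common Formulation: Main Theorem and Assumptions}

As in HG, the best fitting parameter $\theta_g$ is assumed to be common to all $i$, so that the scores $\xi_i=\nabla V_i(\theta_g)$ have mean zero. Put
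\[
J^{(i)}=E\nabla^2V_i(\theta_g),\quad \zeta_i=\nabla^2V_i(\theta_g)-J^{(i)},\quad
\Psi_n=\frac1n\sum_{i=1}^nJ^{(i)},\quad \Omega_n=\frac1n\Var\Big(\sum_{i=1}^n\xi_i\Big).
\]
We use the Euclidean norm for vectors and the operator norm for matrices. A \emph{consistent sequence of roots} is a sequence of random vectors with $\est\pto\theta_g$ and $P(\nabla H_n(\est)=0)\to1$.

\begin{theorem}[Main Result]\label{thm:main}
Fix $\alpha\ge0$. Assume (A1)--(A4) below, together with (I1)--(I3) for an IIP or (M1)--(M3) for an MP.
\begin{enumerate}
\item A consistent sequence of roots $\est$ exists.
\item For every such sequence there are random matrices $R_n\pto0$ with
\begin{equation}\label{eq:general}
\Omega_n^{-1/2}(\Psi_n+R_n)\sqrt n\,(\est-\theta_g)\dto\N_p(0,I_p).
\end{equation}
Moreover,
\begin{equation}\label{eq:normal}
\Omega_n^{-1/2}\Psi_n\sqrt n\,(\est-\theta_g)\dto\N_p(0,I_p)
\end{equation}
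holds for every MP, and for every IIP in which $\kappa_n:=\|\Omega_n^{-1/2}\|\,\|\Psi_n^{-1}\Omega_n^{1/2}\|$ is bounded.
\end{enumerate}
\end{theorem}

The assumptions are those of HG, in the present notation.

\textbf{Assumptions for both classes:}
\begin{itemize}
\item[(A1)] The densities $f_i(\cdot;\theta)$ and $g_i$ have a common support, free of $i$ and $\theta$.
\item[(A2)] For almost all $y$, each $f_i(y;\cdot)$ is $C^3$ on an open ball $\mathcal U\subseteq\Theta$ centred at $\theta_g$.
\item[(A3)] Three derivatives in $\theta$ may be taken under the integrals $\int f_i^{1+\alpha}$ and $\int f_i^\alpha g_i$.
\item[(A4)] Each $J^{(i)}$ is positive definite, and $\lambda_0:=\inf_n\lambda_{\min}(\Psi_n)>0$.
\end{itemize}

\textbf{Assumptions for an IIP:}
\begin{itemize}
\item[(I1)] There are random variables $M^{(i)}_{jkl}$ with $|\nabla_{jkl}V_i(\theta)|\le M^{(i)}_{jkl}$ for all $\theta$, and $n^{-1}\sum_{i\le n}EM^{(i)}_{jkl}=O(1)$.
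\item[(I2)] Each entry of $(\xi_i)$ and of $(\zeta_i)$ forms a CUI sequence.
\item[(I3)] For every $\epsilon>0$, $\ n^{-1}\sum_{i\le n}E\big[\|\Omega_n^{-1/2}\xi_i\|^2I(\|\Omega_n^{-1/2}\xi_i\|>\epsilon\sqrt n)\big]\to0$.
\end{itemize}

\textbf{Assumptions for an MP:}
\begin{itemize}
\item[(M1)] Condition (I1) holds. (HG also bound the covariances of the $M^{(i)}_{jkl}$, which we do not need.)
\item[(M2)] Each entry $(Z_i)$ of $(\xi_i)$ and of $(\zeta_i)$ is square integrable, with $\Cov(Z_i,Z_j)\le\sigma^2c^{|i-j|}$ for some $\sigma>0$ and $c\in[0,1]$.
\item[(M3)] The sequence $(V_i)$ is strictly stationary with $\gamma_k=O(k^{-5})$, $E\|\xi_i\|^{12}<\infty$, and $\Omega_n$ converges to a positive definite matrix $\Omega$.
\end{itemize}

In (M3) the $V_i$ are random functions of $\theta$, so that their derivatives inherit stationarity and mixing. HG use the assumption in this way when they apply it to the scores. Remark \ref{rem:reading} deals with other readings.

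\subsection{Proof of Theorem \ref{thm:main} for both classes}\label{sec:proof}

We need two lemmas, both proved in Appendix \ref{app}.

\begin{lemma}\label{lem:lln}
If $(Z_i)$ is centred and CUI, and $\gamma_k\to0$, then $E\big|n^{-1}\sum_{i\le n}Z_i\big|\to0$.
\end{lemma}

\begin{lemma}\label{lem:clt}
Let $(\xi_i)$ be centred and strictly stationary, with $E\|\xi_1\|^3<\infty$, $\gamma_k=O(k^{-5})$ and $\Omega_n\to\Omega$. Then $n^{-1/2}\sum_{i\le n}\xi_i\dto\N_p(0,\Omega)$.
\end{lemma}

Translate the parameter so that $\theta_g=0$, and put
\[
S_n=\frac1n\sum_{i=1}^n\xi_i,\qquad D_n=\frac1n\sum_{i=1}^n\zeta_i,\qquad K_n=\frac1n\sum_{i=1}^n\sum_{j,k,l}M^{(i)}_{jkl}.
\]
Lemma \ref{lem:lln} applies to every entry of $(\xi_i)$ and $(\zeta_i)$. Indeed, for an IIP we have (I2) and $\gamma_k=0$, while for an MP, (M2) gives $\delta(N)\le\sigma^2/N$ and (M3) gives $\gamma_k\to0$. Hence $S_n\pto0$ and $D_n\pto0$. Also $K_n=O_P(1)$ by Markov's inequality. For $\theta\in\mathcal U$, the mean value theorem gives
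\begin{equation}\label{eq:hessian}
\|\nabla^2H_n(\theta)-\Psi_n\|\le\|D_n\|+K_n\|\theta\|.
\end{equation}
Writing $R_n(\theta)=\int_0^1\nabla^2H_n(s\theta)\,ds-\Psi_n$, we get
\begin{equation}\label{eq:key}
\nabla H_n(\theta)=S_n+\{\Psi_n+R_n(\theta)\}\theta,\qquad \|R_n(\theta)\|\le\|D_n\|+K_n\|\theta\|.
\end{equation}

\textbf{Proof of Part 1 (Consistency):}\\
Let $B_n$ be the closed ball about $0$ of radius
\[
r_n=2\|S_n\|/\lambda_0\pto0.
\]
With probability tending to one, $B_n\subset\mathcal U$ and $\|D_n\|+K_nr_n<\lambda_0/2$. Off this event put $\est=0$. On it, let $\est$ minimize $H_n$ over $B_n$. The minimizer is unique, and hence measurable, because \eqref{eq:hessian} makes $H_n$ strictly convex on $B_n$. Clearly $\|\est\|\le r_n\pto0$.

If $r_n=0$, then $\nabla H_n(\est)=S_n=0$. Otherwise, at each boundary point $\theta$ of $B_n$, \eqref{eq:key} and (A4) give
\[
\theta^T\nabla H_n(\theta)>-r_n\|S_n\|+\tfrac12\lambda_0r_n^2=0.
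\]
Thus $H_n$ decreases on moving inwards from the boundary. So $\est$ is an interior point, and $\nabla H_n(\est)=0$.

\textbf{Proof of Part 2 (Asymptotic Normality):}\\
We have $T_n:=-\sqrt n\,\Omega_n^{-1/2}S_n\dto\N_p(0,I_p)$. For an IIP this is the Lindeberg--Feller theorem, since $T_n$ is a sum of independent centred vectors, $\Var(T_n)=I_p$, and (I3) is Lindeberg's condition. For an MP it follows from Lemma \ref{lem:clt}.

Let $\est$ be any consistent sequence of roots, and put $R_n=R_n(\est)$, with $R_n=0$ if $\est\notin\mathcal U$. By \eqref{eq:key}, $R_n\pto0$ and, with probability tending to one,
\[
T_n=\Omega_n^{-1/2}(\Psi_n+R_n)\sqrt n\,\est
=\big(I_p+\Omega_n^{-1/2}R_n\Psi_n^{-1}\Omega_n^{1/2}\big)\,\Omega_n^{-1/2}\Psi_n\sqrt n\,\est.
\]
The first equality proves \eqref{eq:general}. The bracketed matrix on the right is within $\kappa_n\|R_n\|$ of $I_p$, so Slutsky's theorem gives \eqref{eq:normal} whenever $\kappa_n$ is bounded. Finally,
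\begin{equation}\label{eq:kappa}
\kappa_n\le\lambda_0^{-1}\sqrt{\lambda_{\max}(\Omega_n)/\lambda_{\min}(\Omega_n)},
\end{equation}
which is bounded for an MP because $\Omega_n$ has a positive definite limit. \hfill$\square$

\begin{remark}\label{rem:unique}
Any two consistent sequences of roots agree with probability tending to one. Both lie in a ball of radius $o_P(1)$, on which, by \eqref{eq:hessian}, $H_n$ is strictly convex with probability tending to one.
\end{remark}

\begin{remark}\label{rem:reading}
Our proof covers $c=1$ in (M2), which HG allow although their proof divides by $1-c$. If $c<1$, stationarity and mixing need only be assumed for the scores $(\xi_i)$: the entries of $D_n$ then have variance $O(1/n)$ by (M2), and nothing else changes. Assuming them only for the real sequences $(V_i(\theta))$, one $\theta$ at a time, would make the theorem false; see Section \ref{sec:mp}.
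\end{remark}

\subsection{Special Cases: IIP Models with Bounded $\kappa_n$}

The condition on $\kappa_n$ is automatic when $p=1$, by \eqref{eq:kappa}. It is also automatic when $\Omega_n=\Psi_n$, as for maximum likelihood in a correctly specified regular model, since then $\kappa_n\le1/\lambda_0$.

It holds as well in Theorem 3.4 of HG, and hence in their Poisson, location-scale and Brownian corollaries. There $f_i(y;\theta)=f(y,\lambda_i(\theta))$. At $\theta_g$, let $\Lambda_i$ be the Jacobian of $\lambda_i$ and let $u_i=\nabla_\lambda\ln f(Y_i,\lambda_i)$. Their assumptions (SF1)--(SF3) make $f$, $\|\Lambda_i\|$ and $\|\Omega_n^{-1/2}\|$ bounded and $(\|u_i\|^2)$ CUI. Up to a non-random term, $\xi_i$ equals $-(1+\alpha)f^\alpha(Y_i,\lambda_i)\Lambda_i^Tu_i$. Hence, for a constant $C$,
\[
\lambda_{\max}(\Omega_n)\le\frac Cn\sum_{i=1}^nE\|u_i\|^2=O(1),
\]
and \eqref{eq:kappa} applies.

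\section{Illustrations: Limits of the Theorem}

The examples of this section explain the form of our statement. They play no part in its proof.

\subsection{Drifted Brownian Motion}

Assumptions (I1)--(I3) allow two coordinates of $\est$ to converge at very different rates, a situation in which nonlinear terms are known to matter \citep{Rad}. We arrange for the square of the slow coordinate to dominate the fast one.

\begin{proposition}\label{prop:counter}
For each $\alpha\ge0$ there is an IIP model with $p=2$, satisfying (A1)--(A4) and (I1)--(I3), in which \eqref{eq:normal} fails for every consistent sequence of roots. For $\alpha>0$ the model is correctly specified.
\end{proposition}

\begin{proof}
Write $\Delta_i=t_i-t_{i-1}$. For $a\in\{0,1\}$, consider the drifted Brownian motion model with increments
\[
\N\big((\theta_1+a\theta_2^2)\Delta_i^{(1+\alpha)/2},\ e^{2\theta_2}\Delta_i\big),\qquad\theta\in(-1,1)^2.
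\]
Below we choose the times and the true law so that both models satisfy the assumptions with $\theta_g=0$, the $\Psi_n$ are diagonal with a positive definite limit, and
\[
\Omega_n=\diag(v,\omega_n),\qquad v>0,\qquad\omega_n/\sqrt n\to\infty.
\]
Granting this, suppose that \eqref{eq:normal} holds for consistent roots $\widehat\eta_n$ when $a=0$ and $\est$ when $a=1$. The diffeomorphism $\theta\mapsto(\theta_1+\theta_2^2,\theta_2)$ takes $\est$ to a consistent sequence of roots for $a=0$. By Remark \ref{rem:unique}, $\widehat\theta_{n2}^{\,2}=\widehat\eta_{n1}-\widehat\theta_{n1}$ with probability tending to one. The first coordinate of \eqref{eq:normal} makes this difference $O_P(n^{-1/2})$. Then $n\widehat\theta_{n2}^{\,2}/\omega_n\pto0$, contradicting the second coordinate. So one of the two models has the stated property.

\emph{Construction for $\alpha>0$.} Put $w_i=k^5$ if $i=k^7$ for an integer $k$, and $w_i=1$ otherwise. Take $\Delta_i=w_i^{-2/\alpha}$ and let $X$ be standard Brownian motion, so that the $Z_i=Y_i/\sqrt{\Delta_i}$ are standard normal. Conditions (A1)--(A3) are clear. We have $V_i(\theta)=w_i\,\rho\big(Z_i;(\theta_1+a\theta_2^2)/w_i,\theta_2\big)$, where
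\[
\rho(z;\mu,\tau)=(2\pi)^{-\alpha/2}e^{-\alpha\tau}\Big[(1+\alpha)^{-1/2}-\Big(1+\frac1\alpha\Big)\exp\Big\{-\frac\alpha2(z-\mu)^2e^{-2\tau}\Big\}\Big].
\]
Every derivative of $\rho$ is bounded for $|\tau|\le1$, so the first three derivatives of $V_i$ are bounded by $Cw_i$. Since $n^{-1}\sum_{i\le n}w_iI(w_i>1)=O(n^{-1/7})$, conditions (I1) and (I2) hold.

At $(\mu,\tau)=0$, the gradient of $\rho$ has mean zero, and its expected Hessian is $(1+\alpha)\int uu^T\phi^{1+\alpha}\,dz=\diag(j_1,j_2)$ with $j_1,j_2>0$. Here $u=(z,z^2-1)^T$ and $\phi$ is the standard normal density. Hence $J^{(i)}=\diag(j_1/w_i,j_2w_i)$ and $\Psi_n\to\diag(j_1,j_2)$, giving (A4).

Next, $\xi_i=(\partial_\mu\rho,\,w_i\partial_\tau\rho)^T$ evaluated at $(Z_i;0,0)$. The two partial derivatives are non-constant, and are respectively odd and even in $z$. So $\Omega_n$ has the required form, with $\omega_n\asymp n^{-1}\sum_{i\le n}w_i^2\asymp n^{4/7}$. Finally, $\|\Omega_n^{-1/2}\xi_i\|\le Cn^{5/7-2/7}=o(\sqrt n)$ for $i\le n$, giving (I3).

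\emph{Construction for $\alpha=0$.} Take $\Delta_i=1$ and independent increments
\[
Y_i\sim(1-q_i)\N(0,s_i)+q_i\N(0,i^{3/4}),\qquad q_i=\tfrac12i^{-7/8},
\]
with $s_i\in[1/2,1]$ chosen so that $EY_i^2=1$. Then $E|Y_i|^{7/3}=O(1)$, $EY_i^4\asymp i^{5/8}$ and $EY_i^8=O(i^{17/8})$. Again (A1)--(A3) are clear. The first three derivatives of $V_i$ are bounded by $C(1+Y_i^2)$, giving (I1) and (I2). Also $\xi_i=-(Y_i,Y_i^2-1)^T$, $J^{(i)}=\diag(1,2)$ and $\Omega_n=\diag(1,\omega_n)$ with $\omega_n\asymp n^{5/8}$. Condition (I3) follows from $n^{-2}\sum_{i\le n}E\|\Omega_n^{-1/2}\xi_i\|^4=O(n^{-1/8})$.
\end{proof}

\subsection{A Markov Process with a Persistent Sign}\label{sec:mp}

This example shows that (M3) cannot be read one $\theta$ at a time. Let $U_0,U_1,\ldots$ be independent and uniform on $(0,2\pi)$, and let $X_i=\pm U_i$. The sign starts from a fair coin and flips at step $i$ with probability $2^{-i}$, independently of everything else. For $|\theta|<1$, model the transitions by
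\[
f(y\mid x;\theta)=\frac{1+\beta\cos(|y|-d(x)\theta)}{4\pi},\quad |y|<2\pi,\qquad\beta=\frac{1+\theta^2}3,\quad d(x)=1+I(x>0).
\]
Modulo $2\pi$, the variable $U_i-d(X_{i-1})\theta$ is uniform and independent of the past. So for each fixed $\theta$ the $V_i(\theta)$ are independent and identically distributed. Their conditional mean given the past depends only on $\beta$, and its derivative in $\beta$ is $(1+\alpha)\beta\int f^{\alpha-1}(\partial_\beta f)^2\,dy>0$. Thus $\theta_g=0$, $J^{(i)}=J>0$, and $(\xi_i)$ and $(\zeta_i)$ are bounded martingale differences. Conditions (A1)--(A4), (M1) and (M2) all hold.

Further, $\xi_i=d(X_{i-1})\psi(U_i)$ for a centred function $\psi$ with variance $v>0$, so that $\Omega_n=5v/2$. The sign is eventually constant by the Borel--Cantelli lemma. Hence $\sqrt nS_n$ converges to an equal mixture of $\N(0,v)$ and $\N(0,4v)$. By \eqref{eq:key}, $J\sqrt n\,\est$ has the same non-normal limit.

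\section{Conclusion}

Both conclusions, for both classes of processes, follow from the expansion \eqref{eq:key}. On the boundary of a ball of radius $2\|S_n\|/\lambda_0$ it shows that the minimizer is a root, and at that root it gives the limit law. The form of the DPD is never used, so the proof applies to any smooth loss satisfying the same conditions. For IIPs, boundedness of $\kappa_n$ is sufficient for \eqref{eq:normal} and cannot simply be dropped, although we do not claim that it is necessary in every model.

\appendix
\section{Proofs of the Lemmas}\label{app}

Let $U$ and $W$ take values in $[-1,1]$ and depend, respectively, on the terms of a sequence up to time $j$ and from time $j+k$ onwards. Writing $U=-1+\int_{-1}^1I(U>x)\,dx$, and likewise for $W$, we get
\begin{equation}\label{eq:cov}
|E(UW)-EU\,EW|\le\int_{-1}^1\!\int_{-1}^1\big|P(U>x,W>y)-P(U>x)P(W>y)\big|\,dx\,dy\le4\gamma_k.
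\end{equation}
For complex variables of modulus at most one, separating real and imaginary parts gives the bound $16\gamma_k$.

\subsection{Proof of Lemma \ref{lem:lln}}

Split $Z_i$ into $Z_iI(|Z_i|>N)$ and $Z_iI(|Z_i|\le N)$, and centre both parts. Bound the average of the first parts in $L^1$, and that of the second parts in $L^2$ using \eqref{eq:cov}. This gives
\[
E\Big|\frac1n\sum_{i=1}^nZ_i\Big|\le2\delta(N)+N\Big(\frac1n+\frac8n\sum_{k=1}^n\gamma_k\Big)^{1/2}.
\]
Let $n\to\infty$ and then $N\to\infty$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:clt}}

Put $b=\lceil n^{1/5}\rceil$, $s=\lceil n^{1/6}\rceil$ and $k=\lfloor n/(b+s)\rfloor$, with $n$ large. Cut $\{1,\ldots,n\}$ into $k$ blocks of length $b$ alternating with $k$ blocks of length $s$. Fewer than $b+s$ indices remain, and their contribution to $n^{-1/2}\sum_i\xi_i$ tends to zero in $L^1$.

For $\ell\in\{b,s\}$, let $W_\ell$ be the total contribution of the blocks of length $\ell$. Fix $u\in\mathbb R^p$, and let $\varphi_\ell$ be the characteristic function of $n^{-1/2}(\xi_1+\cdots+\xi_\ell)$ at $u$. Blocks of the same length are at least $s$ apart. Splitting them off one at a time by \eqref{eq:cov}, and using stationarity, we obtain
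\[
\big|Ee^{\mathrm iu^TW_\ell}-\varphi_\ell^{\,k}\big|\le16k\gamma_s=O(n^{4/5-5/6})\to0.
\]
By Minkowski's inequality, $E\|\xi_1+\cdots+\xi_\ell\|^3\le\ell^3E\|\xi_1\|^3$. Since $\ell\to\infty$ and $\ell^2/\sqrt n\to0$, Taylor's formula gives
\[
\varphi_\ell=1-\frac{\ell}{2n}u^T\Omega_\ell u+O\Big(\frac{\ell^3}{n^{3/2}}\Big)=1-\frac{\ell}{2n}\big\{u^T\Omega u+o(1)\big\}.
\]
Now $kb/n\to1$ and $ks/n\to0$, so $\varphi_b^{\,k}\to e^{-u^T\Omega u/2}$ and $\varphi_s^{\,k}\to1$. By L\'evy's continuity theorem, $W_b\dto\N_p(0,\Omega)$ and $W_s\pto0$. Slutsky's theorem completes the proof. \hfill$\square$

\begin{thebibliography}{99}\small
\bibitem[Aitchison and Silvey(1958)]{AS} Aitchison, J. and Silvey, S. D. (1958). Maximum-likelihood estimation of parameters subject to restraints. \emph{Ann. Math. Statist.} 29, 813--828.
\bibitem[Andrews(1988)]{And} Andrews, D. W. K. (1988). Laws of large numbers for dependent non-identically distributed random variables. \emph{Econometric Theory} 4, 458--467.
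\bibitem[Basu et~al.(1998)]{BHHJ} Basu, A., Harris, I. R., Hjort, N. L. and Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. \emph{Biometrika} 85, 549--559.
\bibitem[Bernstein(1927)]{Ber} Bernstein, S. (1927). Sur l'extension du th\'eor\`eme limite du calcul des probabilit\'es aux sommes de quantit\'es d\'ependantes. \emph{Math. Ann.} 97, 1--59.
\bibitem[Billingsley(1995)]{Bil} Billingsley, P. (1995). \emph{Probability and Measure}, 3rd ed. Wiley.
\bibitem[Chandra(1989)]{Cha} Chandra, T. K. (1989). Uniform integrability in the Ces\`aro sense and the weak law of large numbers. \emph{Sankhy\=a A} 51, 309--317.
\bibitem[Cram\'er(1946)]{Cra} Cram\'er, H. (1946). \emph{Mathematical Methods of Statistics}. Princeton University Press.
\bibitem[Fan and Li(2001)]{FL} Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{J. Amer. Statist. Assoc.} 96, 1348--1360.
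\bibitem[Foutz(1977)]{Fou} Foutz, R. V. (1977). On the unique consistent solution to the likelihood equations. \emph{J. Amer. Statist. Assoc.} 72, 147--148.
\bibitem[Gauss and Nagler(2024)]{GN} Gauss, J. and Nagler, T. (2024). Asymptotics for estimating a diverging number of parameters -- with and without sparsity. arXiv:2411.17395.
\bibitem[Ghosh and Basu(2013)]{GB} Ghosh, A. and Basu, A. (2013). Robust estimation for independent non-homogeneous observations using density power divergence with applications to linear regression. \emph{Electron. J. Statist.} 7, 2420--2456.
\bibitem[Hoeffding and Robbins(1948)]{HR} Hoeffding, W. and Robbins, H. (1948). The central limit theorem for dependent random variables. \emph{Duke Math. J.} 15, 773--780.
\bibitem[Hore and Ghosh(2022)]{HG} Hore, R. and Ghosh, A. (2022). Robust and efficient parameter estimation for discretely observed stochastic processes. arXiv:2204.05028. Later published in \emph{Ann. Inst. Statist. Math.}
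\bibitem[Ibragimov(1962)]{Ibr} Ibragimov, I. A. (1962). Some limit theorems for stationary processes. \emph{Theory Probab. Appl.} 7, 349--382.
\bibitem[Jacod and S{\o}rensen(2018)]{JS} Jacod, J. and S{\o}rensen, M. (2018). A review of asymptotic theory of estimating functions. \emph{Stat. Inference Stoch. Process.} 21, 415--434.
\bibitem[Kuchibhotla(2018)]{Kuc} Kuchibhotla, A. K. (2018). Deterministic inequalities for smooth M-estimators. arXiv:1809.05172.
\bibitem[Lehmann and Casella(1998)]{LC} Lehmann, E. L. and Casella, G. (1998). \emph{Theory of Point Estimation}, 2nd ed. Springer.
\bibitem[Okhrin and Zografos(2026)]{OZ} Okhrin, O. and Zografos, K. (2026). Minimum cumulative power divergence estimation with applications to copulas. arXiv:2611.12203.
\bibitem[Radchenko(2008)]{Rad} Radchenko, P. (2008). Mixed-rates asymptotics. \emph{Ann. Statist.} 36, 287--309.
\bibitem[Volkonskii and Rozanov(1959)]{VR} Volkonskii, V. A. and Rozanov, Yu. A. (1959). Some limit theorems for random functions I. \emph{Theory Probab. Appl.} 4, 178--197.
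\bibitem[Yuan and Jennrich(1998)]{YJ} Yuan, K.-H. and Jennrich, R. I. (1998). Asymptotics of estimating equations under natural conditions. \emph{J. Multivariate Anal.} 65, 245--260.
\end{thebibliography}

\end{document}
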